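\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cO}{\mathcal{O}}

\title{Stochastic gradient-free descents:\\ short proofs and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth strongly convex objectives, Luo and Xu state that stochastic gradient-free descent converges at the rate $\cO(1/k)$, and that a variant with momentum reaches $\cO(1/k^2)$. We give a short proof of the first theorem at full strength, with explicit constants. The second statement is false: a one-dimensional quadratic satisfies all of its hypotheses and has an error of order $1/k$, both in expectation and with probability bounded away from zero. In its place we prove the sharp rate $\cO(1/k)$ for momentum weights $j^p$ with $p>1/2$, and a slower rate for $0<p\le1/2$, without any hypothesis on the iterates. For smooth nonconvex objectives that are bounded below, we show that the gradients of both methods tend to zero in mean square.
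\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}
  \min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x,\xi)],
\end{equation}
when values of $f(\cdot,\xi)$ can be computed but its gradients cannot. The stochastic gradient method \cite{RM,BCN} can still be imitated by taking finite differences along random directions; see \cite{NS} for Gaussian directions and \cite{Ye} for recent high-probability bounds. The stochastic gradient-free descent (SGFD) of Luo and Xu \cite{LX} is a method of this kind in which the stepsize also serves as the difference parameter.

Two main rates for strongly convex objectives are stated in \cite{LX}. Theorem 3.10 there gives $\cO(1/k)$ for SGFD. It is obtained from coordinatewise moment estimates, an unrolled recursion, and asymptotic expansions of ratios of gamma functions. Theorem 4.12 and Corollary 4.13 there assert faster rates, ending with $\cO(1/k^2)$, for a method with momentum under an additional hypothesis on the iterates.

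The shortest route we know from the literature to a bound of the first kind combines a bias estimate for Gaussian smoothing \cite{NS}, a descent lemma for biased gradients \cite{AS}, and a non-asymptotic form of Chung's lemma \cite{Chung}, \cite[Lemma 2.4]{JLMQ}. In the last step, Jiang, Li, Milzarek and Qiu treat the $1/k$ term by convexity. They are then left with a product, which they estimate by an exponential and an integral. The direct induction in \cite[Theorem 4.7]{BCN} avoids the product, but loses the faster decay of the initial error that is part of the theorem in \cite{LX}.

Our proof keeps the usual outline of bias, descent and recursion. The bias takes one Cauchy--Schwarz inequality, valid for every admissible law of the directions, so neither smoothing nor coordinates are needed. For the recursion we apply the convexity idea of \cite{JLMQ} to the \emph{whole} bound. That bound is a convex solution of the differential equation behind the recursion, so the induction step only says that it lies above its tangent. No product, sum or asymptotic expansion has to be estimated. The complete argument consists of Lemmas~\ref{lem:comp} and~\ref{lem:bias} and Theorem~\ref{thm:sgfd}.

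The rate $\cO(1/k^2)$ cannot be proved, because it is false. Minimax lower bounds \cite{ABRW} suggest this, but they do not directly apply to a statement with an extra hypothesis on the iterates. Theorem~\ref{thm:false} gives an example that satisfies this hypothesis too. Theorem~\ref{thm:mom} supplies the correct rate $\cO(1/k)$ for weights $j^p$ with $p>1/2$. For $0<p\le1/2$ our bound falls short of the rate $\cO(1/k)$ asserted in \cite[Theorem 4.11]{LX}, and we neither prove nor refute that intermediate assertion.

We treat the momentum method as a noisy heavy ball, following Gadat, Panloup and Saadane \cite{GPS}. For nonquadratic objectives they obtain the rate $\cO(1/k)$ assuming unbiased gradients, a Lipschitz Hessian and noise moments of all orders. We avoid these assumptions by using a variant of the energy of Aujol, Dossal and Rondepierre \cite{ADR}.

Section~\ref{s2} contains the assumptions on $F$ and the comparison lemma. Section~\ref{s3} treats SGFD, Section~\ref{s4} treats the method with momentum, and Section~\ref{s5} concludes. No result of the papers cited above is used in the proofs.

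\section{Assumptions and analysis framework}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$, and $F_*=\inf F$. The letter $C$ denotes a deterministic constant that does not depend on $k$ and may change from line to line.

\subsection{Assumptions of objectives}

\begin{assumption}[Lipschitz gradient]\label{ass:L}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

Integration along a segment gives
\begin{equation}\label{eq:taylor}
  |F(x')-F(x)-\nabla F(x)^\T(x'-x)|\le\tfrac L2\|x'-x\|^2 .
\end{equation}
If $F_*>-\infty$, the choice $x'=x-\nabla F(x)/L$ shows that
\begin{equation}\label{eq:self}
  \|\nabla F(x)\|^2\le2L(F(x)-F_*).
\end{equation}

\begin{assumption}[Strong convexity]\label{ass:l}
For some $l>0$ and all $x,x'\in\R^d$,
\[
  F(x')\ge F(x)+\nabla F(x)^\T(x'-x)+\tfrac l2\|x'-x\|^2 .
\]
\end{assumption}

In this case $l\le L$ and there is a unique minimizer $x_*$. Minimizing both sides over $x'$ gives the Polyak--{\L}ojasiewicz inequality
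\begin{equation}\label{eq:PL}
  \|\nabla F(x)\|^2\ge2l(F(x)-F_*).
\end{equation}

\subsection{Comparison framework}

\begin{lemma}\label{lem:comp}
Let $t_k=k+\sigma$, $1<\lambda\le t_1$ and $c\ge0$. If $u_1\ge0$ and $u_{k+1}\le(1-\lambda/t_k)u_k+c/t_k^2$ for all $k\ge1$, then
\[
  u_k\le\phi(t_k),\qquad\text{where}\quad
  \phi(t)=u_1\Big(\frac{t_1}{t}\Big)^{\lambda}+\frac{c}{(\lambda-1)t}.
\]
\end{lemma}

\begin{proof}
The function $\phi$ is convex on $(0,\infty)$, with $\phi(t_1)\ge u_1$ and $\phi'(t)=-\lambda\phi(t)/t+c/t^2$. Hence $u_k\le\phi(t_k)$ implies $u_{k+1}\le\phi(t_k)+\phi'(t_k)\le\phi(t_k+1)$.
\end{proof}

\section{Stochastic gradient-free descent}\label{s3}

\subsection{Methods}

Throughout the paper, $x_1$ is deterministic and
\[
  \alpha_k=\frac{\beta}{k+\sigma},\qquad\beta,\sigma>0 .
\]
The \emph{stochastic step} $s_k$ is an average of one or more terms of the form
\begin{equation}\label{eq:step}
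  \big(f(x_k,\xi)-f(x_k+\alpha_k\zeta,\xi)\big)\zeta .
\end{equation}
In each term the sample $\xi$ and the direction $\zeta\in\R^d$ are drawn from fixed laws, independently of each other and of earlier iterations. Different terms may share a sample or a direction, so all the steps proposed in \cite{LX} are covered. SGFD is the iteration
\[
  x_{k+1}=x_k+s_k .
\]
Let $\E_k$ be the expectation conditional on the draws made before iteration $k$. Averaging over $\xi$ first gives
\begin{equation}\label{eq:mean}
  \E_ks_k=\E_\zeta\big[\big(F(x_k)-F(x_k+\alpha_k\zeta)\big)\zeta\big].
\end{equation}
We put $g_k=\nabla F(x_k)$ and define the error $\eta_k$ by $s_k=\alpha_k(\eta_k-g_k)$.

\subsection{Direction and variance assumptions}

\begin{assumption}\label{ass:s}
The directions satisfy $\E[\zeta\zeta^\T]=I$ and $K:=(\E\|\zeta\|^4)^{1/2}<\infty$. There are $M,M_V\ge0$ such that, for all $k$,
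\[
  \E_k\|s_k-\E_ks_k\|^2\le\alpha_k^2\big(M+M_V\|g_k\|^2\big).
\]
\end{assumption}

This is implied by Assumptions 3.2 and 3.5 of \cite{LX}, which also require $\E\zeta=0$.

\subsection{Expectation analysis}

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:L} and~\ref{ass:s}, $\|\E_k\eta_k\|\le\frac12LK\alpha_k$.
\end{lemma}

\begin{proof}
Let $R=F(x_k+\alpha_k\zeta)-F(x_k)-\alpha_kg_k^\T\zeta$, so that $|R|\le\frac12L\alpha_k^2\|\zeta\|^2$ by \eqref{eq:taylor}. By \eqref{eq:mean} and $\E[\zeta\zeta^\T]=I$, every unit vector $e$ satisfies
\[
  \alpha_k\,e^\T\E_k\eta_k=-\E_\zeta[R\,e^\T\zeta]
  \le(\E_\zeta R^2)^{1/2}\le\tfrac12LK\alpha_k^2 .\qedhere
\]
\end{proof}

In particular,
\begin{equation}\label{eq:eta}
  \|\E_k\eta_k\|\le C/k,\qquad \E_k\|\eta_k\|^2\le C(1+\|g_k\|^2).
\end{equation}
Since $\nabla F$ grows at most linearly, it follows by induction that all iterates, here and in Section~\ref{s4}, are square integrable.

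\subsection{Convergence for strongly convex objectives}

\begin{theorem}\label{thm:sgfd}
Under Assumptions~\ref{ass:L}, \ref{ass:l} and~\ref{ass:s}, let $\beta l>1$ and $L(M_V+2)\alpha_1\le1$. Then SGFD satisfies, for every $k\ge1$,
\begin{equation}\label{eq:main}
  \E F(x_k)-F_*\le\Big(\frac{1+\sigma}{k+\sigma}\Big)^{\beta l}\big(F(x_1)-F_*\big)
  +\frac{\beta^2}{2(\beta l-1)}\,\frac{L(M+K^2)}{k+\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
Write $G=\|g_k\|$. Since $L\alpha_k\le\frac12$, Lemma~\ref{lem:bias} gives $\|\E_ks_k\|\le\alpha_k(G+K/4)$. By \eqref{eq:taylor}, Lemma~\ref{lem:bias} and the variance bound,
\begin{align}
  \E_kF(x_{k+1})-F(x_k)
  &\le g_k^\T\E_ks_k+\tfrac L2\E_k\|s_k\|^2\notag\\
  &\le-\alpha_kG^2+\tfrac12L\alpha_k^2\big[KG+(G+K/4)^2+M_VG^2+M\big]\notag\\
  &\le-\tfrac12\alpha_kG^2+\tfrac12L\alpha_k^2(M+K^2).\label{eq:descent}
\end{align}
The last line uses $KG+(G+K/4)^2=2G^2+\frac58K^2-(G-\frac34K)^2$ and $L(M_V+2)\alpha_k\le1$. Insert \eqref{eq:PL} and take expectations. The result is the recursion of Lemma~\ref{lem:comp} for $u_k=\E F(x_k)-F_*$, with $\lambda=\beta l$ and $c=\frac12\beta^2L(M+K^2)$. Since $l\alpha_1\le L\alpha_1\le1$, we have $\lambda\le t_1$, and the lemma gives \eqref{eq:main}.
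\end{proof}

\begin{remark}
Theorem~\ref{thm:sgfd} contains \cite[Theorem 3.10]{LX}. The stepsize conditions are the same, and the bound stated there is
\[
  \frac{C_A\Gamma(1+\sigma)}{\Gamma(1+\sigma-\beta l)}\,
  \frac{F(x_1)-F_*}{(k+1+\sigma)^{\beta l}}
  +\frac{C_B\beta^2}{2(\beta l-1)}\,\frac{L(M+\frac54d^3D_\zeta^2)}{k+1+\sigma},
\]
with unspecified constants $C_A,C_B$. Here $D_\zeta^2=\min\{r^2,1+(\mu-1)/d\}$, where $r\le\infty$ bounds the absolute values of the components of $\zeta$, and $\mu$ bounds their fourth moments. We have $K^2\le d^2\min\{r^2,\mu\}\le d^3D_\zeta^2$ and $\frac{1+\sigma}{k+\sigma}\le\frac{2+\sigma}{k+1+\sigma}$. Thus \eqref{eq:main} gives that bound with
\[
  C_A=(2+\sigma)^{\beta l}\,\frac{\Gamma(1+\sigma-\beta l)}{\Gamma(1+\sigma)},
  \qquad C_B=\frac{2+\sigma}{1+\sigma}.
\]
It also lowers the explicit dimension term from order $d^3$ to order $d^2$.
\end{remark}

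\subsection{Convergence for general objectives}

The nonconvex results need one more fact about sequences. It is classical in substance; compare \cite{AIS,BT}.

\begin{lemma}\label{lem:zero}
If $b_k\ge0$, $\sum_kb_k^2/k<\infty$ and $|b_{k+1}-b_k|\le C/k$, then $b_k\to0$.
\end{lemma}

\begin{proof}
The differences $|b_{k+1}^3-b_k^3|\le3(b_k+C/k)^2C/k$ are summable, so $b_k$ converges. The limit is zero because $\sum_k1/k=\infty$.
\end{proof}

The next theorem is \cite[Theorem 3.12]{LX} without its assumptions on second derivatives.

\begin{theorem}\label{thm:nc}
Under Assumptions~\ref{ass:L} and~\ref{ass:s}, let $F_*>-\infty$ and $L(M_V+2)\alpha_1\le1$. Then SGFD satisfies $\E\|\nabla F(x_k)\|^2\to0$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:descent} did not use convexity. Summing its expectation gives $\sum_k\E\|g_k\|^2/k<\infty$ and $\sup_k\E F(x_k)<\infty$. By \eqref{eq:self} and \eqref{eq:eta}, $g_k$ and $\eta_k$ are bounded in $L^2$. Hence $\|g_{k+1}-g_k\|_{L^2}\le L\|s_k\|_{L^2}\le C/k$, and Lemma~\ref{lem:zero} applies to $b_k=\|g_k\|_{L^2}$.
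\end{proof}

\section{Method with momentum}\label{s4}

\subsection{Methods}

Fix $p>0$. The momentum theorems of \cite{LX} concern the iteration
\begin{equation}\label{eq:mom}
  x_{k+1}=x_k+\alpha_km_k,\qquad
  m_k=\frac1{W_k}\sum_{j=1}^kj^p\,\frac{s_j}{\alpha_j},\qquad
  W_k=\sum_{j=1}^kj^p .
\end{equation}
The steps $s_k$ are formed as before, so \eqref{eq:eta} still holds. With $m_0=0$ and $\theta_k=k^p/W_k$, the iteration reads
\begin{equation}\label{eq:rec}
  m_k=m_{k-1}+\theta_k(\eta_k-g_k-m_{k-1}),\qquad x_{k+1}=x_k+\alpha_km_k .
\end{equation}
Put $a=p+1$. Since $k^a/a\le W_k\le k^a/a+k^p$, we have $\theta_k=a/k+\cO(k^{-2})$. Also $\alpha_k=\beta/k+\cO(k^{-2})$. Therefore the state $z_k=(x_k,y_k)$, where $y_k=\beta m_{k-1}$, satisfies
\begin{equation}\label{eq:euler}
  z_{k+1}-z_k=\frac{h(z_k)+(0,a\beta\eta_k)}{k}
  +\cO\Big(\frac{\|y_k\|+\|g_k\|+\|\eta_k\|}{k^2}\Big).
\end{equation}
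Here $h(x,y)=(y,-ay-a\beta\nabla F(x))$ is the heavy ball vector field with friction $a$, and the implied constant depends only on $p,\beta,\sigma$.

\subsection{Energy analysis}

Call $V:\R^{2d}\to[0,\infty)$ an \emph{energy} if $\nabla V$ is Lipschitz, $\nabla V^\T h\le0$, and $\|y\|^2+\|\nabla F(x)\|^2\le CV(x,y)$. We write $V_k=V(z_k)$ and $\dot V_k=\nabla V(z_k)^\T h(z_k)$.

\begin{lemma}\label{lem:step}
Let $V$ be an energy and $w_k=a\beta\nabla_yV(z_k)$. For arbitrary vectors $x_1,\eta_1,\eta_2,\dots$, the recursion \eqref{eq:rec} satisfies
\begin{equation}\label{eq:path}
  V_{k+1}\le V_k+\frac{\dot V_k+w_k^\T\eta_k}{k}+\frac{C}{k^2}\big(V_k+\|\eta_k\|^2\big),
  \qquad\|w_k\|^2\le CV_k,
\end{equation}
with $C$ independent of these vectors. Under Assumptions~\ref{ass:L} and~\ref{ass:s}, the method \eqref{eq:mom} satisfies
\begin{equation}\label{eq:avg}
  \sup_k\E V_k<\infty,\qquad
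  \E V_{k+1}\le\E V_k+\frac{\E\dot V_k}{k}+\frac C{k^2}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:self}, applied to $V$, gives $\|\nabla V\|^2\le CV$. Put $q_k=V_k^{1/2}+\|\eta_k\|$. The remainder in \eqref{eq:euler} is $\cO(q_k/k^2)$, and the whole increment is $\cO(q_k/k)$. So \eqref{eq:taylor}, applied to $V$, gives \eqref{eq:path}.

For the method \eqref{eq:mom}, $w_k$ is known before iteration $k$. Hence \eqref{eq:eta} and \eqref{eq:path} give
\[
  \E_kV_{k+1}\le V_k+\dot V_k/k+C(1+V_k)/k^2 .
\]
As $\dot V_k\le0$, we obtain $1+\E V_{k+1}\le(1+C/k^2)(1+\E V_k)$. Thus $\E V_k$ is bounded, and \eqref{eq:avg} follows.
\end{proof}

When $\lambda=2a/3$, the following function is the energy of \cite{ADR}.

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{ass:L} and~\ref{ass:l}, normalize $x_*=0$ and $F_*=0$, and let $\lambda=\min\{\beta l,2a/3\}$. Then
\[
  V(x,y)=a\beta F(x)+\tfrac12\|y\|^2+\lambda x^\T y+\tfrac12\lambda(a-\lambda)\|x\|^2
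\]
is an energy. Moreover, $F(x)\le CV(x,y)$ and $\nabla V^\T h\le-\lambda V$.
\end{lemma}

\begin{proof}
By strong convexity, both $\beta F(x)$ and $\beta(x^\T\nabla F(x)-F(x))$ are at least $\frac\lambda2\|x\|^2$. The first bound gives
\[
  V\ge\tfrac12\|y+\lambda x\|^2+\lambda(a-\lambda)\|x\|^2 .
\]
So $\|x\|^2$ and $\|y\|^2$ are at most $CV$, and by smoothness so are $F(x)$ and $\|\nabla F(x)\|^2$. Differentiation and the second bound give
\[
  \nabla V^\T h+\lambda V=-\big(a-\tfrac32\lambda\big)\|y\|^2
  -\lambda a\beta\big(x^\T\nabla F(x)-F(x)\big)
  +\tfrac12\lambda^2(a-\lambda)\|x\|^2\le0 .
\]
Finally, $\nabla V$ is Lipschitz because $\nabla F$ is.
\end{proof}

\subsection{Convergence for strongly convex objectives}

\begin{theorem}\label{thm:mom}
Under Assumptions~\ref{ass:L}, \ref{ass:l} and~\ref{ass:s}, let $\beta l>1$. Then the method \eqref{eq:mom} satisfies
\[
  \E F(x_k)-F_*=
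  \begin{cases}
    \cO(1/k), & p>1/2,\\
    \cO(k^{-1}\log k), & p=1/2,\\
    \cO(k^{-2(p+1)/3}), & 0<p<1/2.
  \end{cases}
\]
\end{theorem}

\begin{proof}
Take $V$ and $\lambda$ from Lemma~\ref{lem:energy}. By \eqref{eq:avg}, $\E V_{k+1}\le(1-\lambda/k)\E V_k+C/k^2$. Since $1-\lambda/k\le(1+1/k)^{-\lambda}$ by convexity,
\[
  (k+1)^\lambda\E V_{k+1}\le k^\lambda\E V_k+Ck^{\lambda-2}.
\]
Summing gives $\E F(x_k)-F_*\le C\,\E V_k\le Ck^{-\lambda}\sum_{j\le k}j^{\lambda-2}$. The three cases are $\lambda>1$, $\lambda=1$ and $\lambda<1$.
\end{proof}

\begin{remark}
The threshold $p=1/2$ comes from the exponent $2a/3$. For the flow $\dot z=h(z)$, this exponent cannot be improved over the class of smooth strongly convex objectives \cite[Theorem 3.1]{PT}. This suggests that a restriction on $p$ is also needed for \eqref{eq:mom}, but we have not proved it.
\end{remark}

\subsection{Failure of the accelerated rate}

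Theorem 4.12 and Corollary 4.13 of \cite{LX} assert that $\E F(x_k)-F_*$ is $\cO(k^{-1-\min\{1,\kappa\}})$ and $\cO(k^{-2})$, respectively, and describe these bounds as holding in probability. In addition to the assumptions above and $\E\zeta=0$, their hypotheses are:
\begin{enumerate}
\item[(a)] $\beta l>4$, and an upper bound on $\alpha_1$ that equals $2/(3L)$ when $M_V=0$;
\item[(b)] $\E F(x_k)-F_*=\cO(1/k)$, which serves there as an induction hypothesis;
\item[(c)] $\|x_j-x_k\|\le D$ for a constant $D$ and all $j,k$;
\item[(d)] $\|\E[x_j-x_k]\|^2=\cO\big(j^{-\kappa}\E\|x_j-x_k\|^2\big)$ for some $\kappa>0$ and all $j\le k$.
\end{enumerate}

\begin{theorem}\label{thm:false}
Let $d=1$, $f(x,\xi)=\frac12x^2-\xi x$ and $x_1=0$. Let each step be a single term \eqref{eq:step}, with $\xi$ and $\zeta$ uniform on $\{-1,1\}$. For all $p,\beta,\sigma>0$, the method \eqref{eq:mom} satisfies Assumptions~\ref{ass:L}, \ref{ass:l} and~\ref{ass:s} with $L=l=1$ and $M_V=0$. It also satisfies \textup{(c)}, and \textup{(d)} for every $\kappa$. Nevertheless,
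\[
  \liminf_{k\to\infty}k\big(\E F(x_k)-F_*\big)\ge\frac12,
  \qquad
  \mathbb P\Big(F(x_k)-F_*\ge\frac1{5k}\Big)\ge\frac1{12}
  \quad\text{for all large }k.
\]
\end{theorem}

With $p=1$, $\beta=5$ and $\sigma=9$, for instance, (a) holds, and (b) holds by Theorem~\ref{thm:mom}. Both accelerated rates therefore fail, in expectation and in probability, and the rate $\cO(1/k)$ in Theorem~\ref{thm:mom} is sharp.

\begin{proof}
Here $F(x)=x^2/2$, $g_k=x_k$ and $\eta_k=\xi_k-\alpha_k\zeta_k/2$. The three assumptions hold with $K=1$ and $M=1+\alpha_1^2/4$. The recursion \eqref{eq:rec} is linear and starts at zero, so
\begin{equation}\label{eq:lin}
  x_k=\sum_{j<k}c_{kj}\eta_j
\end{equation}
with deterministic coefficients $c_{kj}$. Thus $\E x_k=0$ for all $k$, which gives (d).

Take $V$ and $\lambda$ from Lemma~\ref{lem:energy}. In \eqref{eq:path} we have $w_k\eta_k\le\frac\lambda4V_k+C\eta_k^2$. So there are constants $C_0$ and $n\ge\lambda$ such that, for any starting point and any inputs $\eta_k$,
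\begin{equation}\label{eq:stable}
  V_{k+1}\le\Big(1-\frac{\lambda}{2k}\Big)V_k+\frac{C_0}{k}\eta_k^2
  \qquad(k\ge n).
\end{equation}
In the example $|\eta_k|\le b:=1+\alpha_1/2$, so $V_k\le\max\{V_n,2C_0b^2/\lambda\}$ for $k\ge n$ by induction. The variables $V_1,\dots,V_n$ take finitely many values. Hence all $V_k$ lie below one deterministic constant, which gives (c).

Now feed the constant input $\eta_j=1$ into \eqref{eq:rec}. Then $x_k-1$ obeys the same recursion with zero input, so it tends to zero by \eqref{eq:stable}. In view of \eqref{eq:lin}, this says that $\sum_{j<k}c_{kj}\to1$. For the random inputs, independence and the Cauchy--Schwarz inequality give, as in the Gauss--Markov theorem,
\[
  \E x_k^2\ge\sum_{j<k}c_{kj}^2\ge\frac1k\Big(\sum_{j<k}c_{kj}\Big)^2=\frac{1+o(1)}{k}.
\]
This is the first claim. Since $x_k$ is a linear combination of independent signs, $\E x_k^4\le3(\E x_k^2)^2$. The second claim follows by applying the Paley--Zygmund inequality $\mathbb P(Z\ge\frac12\E Z)\ge(\E Z)^2/(4\E Z^2)$ to the nonnegative variable $Z=x_k^2/2$.
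\end{proof}

\begin{remark}
The proof of \cite[Lemma 4.2]{LX} adds the variances of the differences $x_j-x_k$, $j\le k$, as if they were uncorrelated. They are not, and \cite[Lemma 4.3]{LX}, from which the acceleration is derived, relies on that computation. Our proof with $\eta_k=\xi_k$ also refutes the corresponding claim for averaged stochastic gradients in \cite{XL}.
\end{remark}

\subsection{Convergence for general objectives}

\begin{theorem}\label{thm:momnc}
Under Assumptions~\ref{ass:L} and~\ref{ass:s}, let $F_*>-\infty$. Then, for all $p,\beta,\sigma>0$, the method \eqref{eq:mom} satisfies $\E\|\nabla F(x_k)\|^2\to0$.
\end{theorem}

\begin{proof}
The function $V=a\beta(F(x)-F_*)+\frac12\|y\|^2$ has $\nabla V^\T h=-a\|y\|^2$, and it is an energy by \eqref{eq:self}. By \eqref{eq:avg} and \eqref{eq:eta}, the sequences $y_k,g_k,\eta_k$ are bounded in $L^2$, and $\sum_k\E\|y_k\|^2/k<\infty$. Then \eqref{eq:rec} gives $\|y_{k+1}-y_k\|_{L^2}\le C/k$, so $\|m_k\|_{L^2}\to0$ by Lemma~\ref{lem:zero}. Summation by parts in \eqref{eq:mom} gives
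\[
  W_k(m_k+g_k)=\sum_{j\le k}j^p\eta_j+\sum_{j<k}W_j(g_{j+1}-g_j).
\]
The first sum is $\cO(k^{p+1/2})=o(W_k)$ in $L^2$, by \eqref{eq:eta} and the orthogonality of the martingale differences $\eta_j-\E_j\eta_j$. The $j$th term of the second sum has $L^2$ norm at most $LW_j\alpha_j\|m_j\|_{L^2}\le L\beta j^p\|m_j\|_{L^2}=o(j^p)$. So that sum is also $o(W_k)$, and $\|g_k\|_{L^2}\to0$.
\end{proof}

\section{Conclusions}\label{s5}

The $\cO(1/k)$ theorem for SGFD follows at full strength from one bias estimate, one descent estimate and the tangent inequality for a convex function. The momentum in \eqref{eq:mom} does not improve this order, even under the additional hypotheses of \cite{LX}. For $p>1/2$ and $\beta l>1$ its worst-case order is exactly $1/k$. The exact worst-case order for $0<p\le1/2$ is not determined here.

\end{document}
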